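# Online Sparsifying Transform Learning with Random Signs and Adversarial Magnitudes: A Polynomial-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online transform learning is known to approach the stationary points of its expected cost under weak assumptions. That guarantee does not say how well the learnt transform sparsifies the data. In this paper, we consider signals in the unit ball of $\mathbb R^n$ whose coefficients in an unknown orthonormal transform have random signs. The supports and magnitudes are arbitrary, and may be chosen by an adversary who sees the past. For every fixed accuracy $\epsilon$ and every sparsity level $\epsilon^{-10}\le s<n$, we give an online algorithm whose average sparsification error exceeds that of the unknown transform by $O(\epsilon)$, at the same sparsity level. It needs no initialization, and uses $n^{O(1/\epsilon^3)}$ signals and operations. If the signals are also i.i.d. and $s$-sparse in that transform, the expected transform learning cost is minimized globally to within $O(\epsilon)$. For i.i.d. signals with nonsingular covariance, the error guarantee extends to normalized invertible transforms. Under a standard lattice assumption, the complexity cannot be made polynomial in both $n$ and $1/\epsilon$.**

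***Index Terms*—Sparsifying transforms, Online learning, Regret, Global guarantees, Dictionary learning, Sign symmetry.**

## I. Introduction

This paper asks whether an efficient online learner can sparsify a stream of signals as well as the transform that underlies them, when nothing is assumed about their sparsity patterns. We first describe the earlier guarantees, and then the problem and the algorithm.

### A. Background and Contributions

In the transform model, a signal $y$ is coded by keeping the $s$ largest entries of $Wy$. Ravishankar, Wen, and Bresler [2] introduced algorithms that learn a square $W$ from a stream. Ravishankar and Bresler [1], building on the analysis of Mairal et al. [3], proved that the iterates approach the stationary set of the expected cost. Their statistical assumption is only that the signals are i.i.d. with a density on the sphere. Their conclusion does not compare the learnt transform with a good one.

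Guarantees that make such a comparison have needed more.

- The recovery theorems for alternating minimization in [4], [5] require a good initialization.
- The global methods in [6], [7] assume independent Bernoulli supports.
- The sum-of-squares method in [8] allows dependence, but requires the mixed moments of the coefficients to be small relative to the pure moments.
- Awasthi and Vijayaraghavan [9] asked for algorithms that handle arbitrary supports. They gave one for a semirandom model, in which some of the supports are random.
- For arbitrary data, the methods in [10], [11] enlarge the dictionary and the sparsity, or replace the dictionary by a different kind of encoder.

The models closest to ours are those of Mesters and Zwiernik [12] and Ribot, Seigal, and Zwiernik [13], which include dependent sources with sign symmetry. These works prove identifiability under genericity conditions. They estimate the basis by non-convex optimization, without a polynomial-time guarantee.

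We show that random signs suffice. Suppose that the coefficients of bounded signals in an orthonormal transform $W_*$ have random signs. Then, for fixed $\epsilon$ and $s\ge\epsilon^{-10}$, the error of $W_*$ can be matched to within $O(\epsilon)$ online and in polynomial time. The learner uses square orthonormal transforms and the same sparsity $s$, which may be any fraction of $n$. The signals need not be independent, identically distributed, or exactly sparse, and $W_*$ need not be identifiable. To our knowledge, no such guarantee was known even for i.i.d. signals.

The proof has two main new ingredients. The first is a splitting theorem for polynomials that are invariant under sign changes in an unknown basis. In high enough dimension, any non-constant such polynomial reveals either a coordinate subspace, or the whole basis up to $45^\circ$ rotations of disjoint pairs. The second is an online scheme in which large regret forces such a polynomial to appear.

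Several tools come from earlier work. Moment tensors were used as operators on matrices in [14], recursive splitting at a largest spectral gap appears in [15], and sign-covariant matrix maps are studied in [16]. Our polynomial minorants use the mollification method of [17], and certifying a bound by moment tests is in the spirit of [18]. We also use the perturbed leader method [19], a variant of swap rounding [20], and the threshold formula for a sum of largest terms [21].

The algorithm differs from the alternating algorithm of [1], [2]. Its exponents are large, and we do not propose it as a practical method.

### B. Problem Formulation

Let $H_s$ keep the $s$ entries of largest magnitude in a vector and set the others to zero. The sparsification error is
$$\ell(W,y)\triangleq\|Wy-H_s(Wy)\|^2 .$$
At time $t$, the learner draws an orthonormal matrix $\hat W_t$. It then receives $y_t$ and outputs the code $\hat x_t=H_s(\hat W_ty_t)$. Its goal is to control the average regret
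$$\text{(P1)}\qquad \mathcal R_t\triangleq\frac1t\sum_{j=1}^t\big\{\ell(\hat W_j,y_j)-\ell(W_*,y_j)\big\}.$$
Section II-C relates (P1) to the regularized cost of [1].

### C. Algorithm

Let $1/\epsilon$ be a positive integer, and set
$$k=3\epsilon^{-3},\quad L=\epsilon^{-3},\quad N=n^k,\quad \theta=\frac{\epsilon}{n^2N},\quad \xi=n^{-12}.$$
The set of thresholds is $\mathcal T=\{j\epsilon/s:1\le j\le1/\epsilon\}$. For a set $B$ of orthonormal vectors, define
$$h_B(\tau,z)\triangleq\sum_{w\in B}\min\{\langle w,z\rangle^2,\tau\}.$$
We write $h_W$ when $B$ consists of the rows of $W$.

**Blocks.** The algorithm maintains a decomposition of $\mathbb R^n$ into orthogonal subspaces, called blocks. It starts with the single block $\mathbb R^n$. A newly created block is *small* if its dimension is less than $8k$, and *open* otherwise. An open block may later be split in two, or become *paired*. Small and paired blocks are called *closed*, and they do not change.

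Each closed block has a finite set of *admissible* orthonormal bases.

- For a small block, these form an $\epsilon$-net, in operator norm, of all its orthonormal bases.
- A paired block has a reference basis $b_1,\dots,b_m$. Each matching on $\{1,\dots,m\}$, not necessarily perfect, gives an admissible basis by replacing every matched pair $b_i,b_j$ with $(b_i\pm b_j)/\sqrt2$.

A *selection* is a union of admissible bases, one for each closed block. The set $\mathcal A$ of vectors that occur in selections has size at most $a_\epsilon n^2$, for an integer $a_\epsilon$ depending only on $\epsilon$. A sum of weights $\sum_{w\in B}c(w)$ can be minimized over selections $B$ by enumeration in small blocks and by weighted matching [23] in paired blocks.

**Test polynomials.** Appendix A constructs even polynomials $p_\rho(x)\le\min\{x^2,\rho\}$ of degree at most $2k$. Let $V$ be an open block of dimension $m$, and let $r$ be the norm of the projection of $z$ onto $V$. For unit $w\in V$, put
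$$q_V(w;\tau,z)\triangleq r^2\,p_{m\tau/r^2}\big(\sqrt m\,\langle w,z\rangle/r\big),$$
with $q_V=0$ if $r=0$. Let $\bar q_V(\tau,z)$ be the mean of $q_V$ over the unit sphere of $V$. It depends on $z$ only through $r$. Put $\phi_V\triangleq q_V-\bar q_V$.

**Update at time $t$.** The algorithm stores a number $c(w)$ for each $w\in\mathcal A$, and a polynomial $f_V$ for each open block. All start at zero.

1. Draw selections $B_1,\dots,B_L$ independently. Each minimizes $\sum_{w\in B}(c(w)+\sqrt T\,U_w)$, with fresh independent $U_w$ uniform on $[0,1]$. Define
$$\bar h_t(\tau,z)\triangleq\frac1L\sum_{l=1}^Lh_{B_l}(\tau,z)+\sum_{V\text{ open}}\bar q_V(\tau,z).\tag{1}$$
2. Merge $B_1,\dots,B_L$ as described below. Add an independent Haar random basis of each open block to obtain the rows of $\hat W_t$. Receive and code $y_t$.
3. Set $z_t=(1-\epsilon)y_t+\epsilon\nu_t$, where $\nu_t$ has density proportional to $(1-\|x\|^2)_+^3$. Let $\tau_t(z)$ be the smallest maximizer of $\bar h_t(\tau,z)-s\tau$ over $\mathcal T$, and write $\tau_t=\tau_t(z_t)$.
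4. Add $\min\{\langle w,z_t\rangle^2,\tau_t\}$ to each $c(w)$. Add $\phi_V(\cdot\,;\tau_t,z_t)/T$ to each $f_V$.
5. If some $f_V$ has $L^2$ norm at least $\theta$ on the sphere of $V$, apply the splitting routine to one such block. Then reset all the $c(w)$ and $f_V$ to zero.

Here $T\triangleq a_\epsilon^2N^{19}$. The algorithm restarts from the single block after every $T$ signals. We call these periods *epochs*, and the periods between resets *phases*.

**Merging.** Start with $B=B_1$, and do the following for $l=2,\dots,L$. In every paired block, take the union of the matchings of $B$ and $B_l$. Delete each of its edges from both matchings, independently with probability $\epsilon^4$. The *pieces* are the connected components that remain, including isolated vertices, together with the small blocks. Independently on each piece, use the vectors of the thinned $B_l$ with probability $1/l$, and those of the thinned $B$ otherwise. The result is the new $B$.

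**Splitting routine.** The *spread* of a self-adjoint operator is its largest eigenvalue minus its smallest. To *cut* the operator is to divide an ordered eigenbasis at a largest gap between consecutive eigenvalues. This gives two nonzero complementary projectors.

Let $\Pi$ be an orthogonal projector on a space of matrices, and let $\{X_a\}$ be an orthonormal basis of its range. Define
$$\Phi_\Pi(Y)\triangleq\sum_aX_aYX_a^T .$$
The entries of $\Phi_\Pi$ are a rearrangement of those of $\Pi$. In particular, $\Phi_\Pi$ depends linearly on $\Pi$.

- **(S1)** Take the spherical harmonic component of $f_V$ of largest norm. Let $\hat F$ be its traceless symmetric tensor, scaled to unit Frobenius norm. On traceless symmetric matrices, define $\hat{\mathcal N}$ by $\langle X,\hat{\mathcal N}X\rangle=\|\hat F(X,\cdot)\|_F^2$, where two indices of $\hat F$ are contracted with $X$. Cut $\hat{\mathcal N}$, and let $\hat\Pi$ be the projector of smaller rank.
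- **(S2)** If the matrix $\Phi_{\hat\Pi}(I)$ has spread at least $\xi$, cut it to split $V$.
- **(S3)** Otherwise, if $\Phi_{\hat\Pi}$ has spread at least $\xi$ on skew-symmetric matrices, cut it there and take either projector $\hat\Pi_1$. On symmetric matrices, put $\hat\Psi=2\Phi_{\hat\Pi_1}$ and $\hat K=\hat\Psi^2+\hat\Psi$. Choose a traceless $X$ of unit Frobenius norm that maximizes $\langle X,\hat KX\rangle$. Cut the matrix $\hat KX$ to split $V$.
- **(S4)** Otherwise, draw a standard Gaussian traceless symmetric matrix $Z$. Make $V$ paired, with an eigenbasis of $\hat\Pi Z$ as its reference basis.

Every call splits or closes a block, so an epoch has at most $2n$ phases.

## II. Notations and Assumptions

### A. Notations

We use $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map. For a polynomial on a sphere, it denotes the $L^2$ norm under the uniform probability measure. Matrix spaces carry the Frobenius inner product. The rows of $W_*$ are $w_1^*,\dots,w_n^*$. A random vector is *sign-symmetric* if changing the signs of any fixed set of its coordinates preserves its law.

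Constants in $O(\cdot)$ are absolute. Our error bounds are trivial unless $\epsilon$ is below an absolute constant, so we assume this in the proofs. Since $n>\epsilon^{-10}$ and $k=3\epsilon^{-3}$, each factor $n^{O(1)}$ that appears is then at most $N$.

### B. Assumptions

**(A1) Bounded Signals.** We have $\|y_t\|\le1$ for all $t$.

**(A2) Exact Computation.** Real arithmetic, sampling, and symmetric eigendecompositions are exact, with the last charged cubic cost. The SVD is treated in the same way in [1].

**(A3) Random Signs.** Let $\mathcal F_{t-1}$ be generated by the signals and the algorithm's random numbers before time $t$. There is a fixed orthonormal $W_*$ such that $W_*y_t$ is sign-symmetric conditionally on $\mathcal F_{t-1}$. The random numbers used at time $t$ are independent of $(\mathcal F_{t-1},y_t)$.

Thus, an adversary may inspect the whole past and choose any vector of magnitudes in the unit ball, after which the signs are drawn by fair coins. The adversary does not see the current draw $\hat W_t$.

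Assumption A3 does not make $W_*$ identifiable, since it includes spherically symmetric signals. Nor does it make moments of low order informative. For example, take i.i.d. symmetric coefficients that equal $0$ with probability $2/3$ and $\pm n^{-1/2}$ otherwise. Their moments through order four are rotation invariant.

### C. Expected Transform Learning Cost

For i.i.d. signals, let $\mathcal E(W)\triangleq\mathbb E_y\,\ell(W,y)$. The expected cost in [1] is
$$g(W)=\mathcal E(W)+\lambda_0\,\mathbb E\|y\|^2\,v(W),\qquad v(W)=\|W\|_F^2-\log|\det W| ,$$
with $\lambda_0>0$. The regularizer $v$ is minimized exactly when $\sqrt2\,W$ is orthonormal. Hence, for orthonormal $W$,
$$g(W/\sqrt2)=\tfrac12\mathcal E(W)+g_0,\qquad g_0\triangleq\lambda_0\,\mathbb E\|y\|^2\min v\le\inf g .\tag{2}$$

## III. Main Results

*Theorem 1:* There is an absolute constant $C$ with the following property. Let $1/\epsilon$ be a positive integer, let $\epsilon^{-10}\le s<n$, and let Assumptions A1–A3 hold. Then the algorithm of Section I-C satisfies:

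(i) The epoch length $T$, the memory, and the number of operations per signal are at most $C_\epsilon n^{C/\epsilon^3}$, where $C_\epsilon$ depends only on $\epsilon$.

(ii) $\mathbb E\,\mathcal R_T\le C\epsilon$.

(iii) For every $t\ge T/\epsilon$, we have $\mathbb P(\mathcal R_t>C\epsilon)\le\exp(-\epsilon^2\lfloor t/T\rfloor/2)$.

(iv) $\limsup_{t\to\infty}\mathcal R_t\le C\epsilon$ almost surely.

The algorithm is given only $n$, $s$, and $\epsilon$. The bounds therefore hold for every $W_*$ that satisfies A3. They make no direct comparison with transforms that violate A3. When $W_*$ sparsifies the data well, however, we obtain global optimality.

*Corollary 1:* In Theorem 1, suppose that the signals are i.i.d. Let $\hat W$ be chosen uniformly from $\hat W_1,\dots,\hat W_T$. Then, for every $\lambda_0>0$,
$$\mathbb E\,g(\hat W/\sqrt2)\le g(W_*/\sqrt2)+C\epsilon\le\inf_Wg(W)+\tfrac12\mathcal E(W_*)+C\epsilon .$$
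The infimum is over all invertible matrices. In particular, if $W_*y$ is $s$-sparse, the global minimum is attained to within $C\epsilon$ in expectation.

The next result removes orthonormality. Since the error depends on the scaling of the rows, we give all coefficients equal variance.

*Corollary 2:* Let $\epsilon$ and $s$ be as in Theorem 1, and let A1 and A2 hold. Suppose that the signals are i.i.d., with $\Gamma=\mathbb E\,yy^T\succeq\gamma I$ for a known $\gamma>0$. Let $W_*$ be any invertible matrix such that $W_*y$ is sign-symmetric with entries of variance $1/n$. An expected number of signals and operations polynomial in $T/\gamma$ suffices to compute a matrix $\hat W$ with the following property. With probability at least $1-\epsilon$ over an initial covariance estimate,
$$\|n\hat W\Gamma\hat W^T-I\|\le\epsilon\quad\text{and}\quad\mathbb E\,\mathcal E(\hat W)\le\mathcal E(W_*)+O(\epsilon),$$
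where the expectation is conditional on that estimate.

Finally, there is a conditional limit on improving the complexity.

*Theorem 2:* Suppose that some algorithm satisfied statements (i) and (ii) of Theorem 1, with the bound in (i) replaced by a fixed polynomial in $n$ and $1/\epsilon$. Then the homogeneous continuous learning with errors problem stated in Appendix D could be solved in polynomial time.

Bruna et al. [22] give a quantum reduction to that problem from approximating worst-case lattice problems within polynomial factors.

## IV. Proof of Convergence

We prove Theorem 1 in the following order.

(i) The error of $\hat W_t$ is controlled by the function $\bar h_t$.

(ii) The splitting routine succeeds on nearly sign-invariant polynomials.

(iii) Misalignment of the blocks affects later polynomials only at second order.

(iv) The blocks therefore stay aligned with $W_*$ throughout an epoch.

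(v) Aligned blocks give small regret.

*Lemma 1:* Let $W,W'$ be orthonormal, and let $\|z\|,\|z'\|\le1$. For every $\tau\ge0$,
$$h_W(\tau,z)-s\tau\le\ell(W,z)\le\max_{\tau'\in\mathcal T}\{h_W(\tau',z)-s\tau'\}+\epsilon .\tag{3}$$
Moreover, $|\ell(W,z)-\ell(W',z')|\le2\|Wz-W'z'\|$.

*Proof:* In $h_W$, bound the $s$ largest terms by $\tau$ and the others by the squared coefficients. This gives the first inequality. Equality holds when $\tau$ is the $s$th largest squared coefficient, which is at most $1/s$. Since $h_W$ is nondecreasing in $\tau$, rounding this value up to $\mathcal T$ loses at most $\epsilon$. Finally, $\sqrt{\ell(W,z)}\le1$ is the distance from $Wz$ to the set of $s$-sparse vectors, and a distance function is 1-Lipschitz. ■

Lemma 5 in Appendix A gives three properties of an open block $V$ of dimension $m$. For $\|z\|\le1$ and every orthonormal basis $B$ of $V$,
$$h_B(\tau,z)\ge\bar q_V(\tau,z)+\frac1m\sum_{w\in B}\phi_V(w;\tau,z),\qquad|\phi_V|\le2N^2 .\tag{4}$$
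For a Haar random basis $B$,
$$\mathbb E\,h_B(\tau,z)\le\bar q_V(\tau,z)+O(\epsilon)\,r^2 .\tag{5}$$

*Lemma 2:* Fix the blocks, the selections $B_1,\dots,B_L$, and $z$ with $\|z\|\le1$. Over the randomness in Step 2,
$$\mathbb E\max_{\tau\in\mathcal T}\{h_{\hat W_t}(\tau,z)-\bar h_t(\tau,z)\}\le O(\epsilon).$$

*Proof:* Merging step $l$ replaces $h_B$ with
$$(1-1/l)\,h_B+h_{B_l}/l+D_l+M_l ,$$
where $D_l$ is the change caused by the deletions, and $M_l$ is the centered fluctuation caused by the choices on the pieces. After the last step, we have
$$h_B=\frac1L\sum_lh_{B_l}+\sum_l\frac lL(D_l+M_l).$$

Deleting an edge $ij$ changes $h$ by at most $\langle b_i,z\rangle^2+\langle b_j,z\rangle^2$, for every $\tau$. Hence $\mathbb E\max_\tau|D_l|\le\epsilon^4$, and the deletions contribute at most $L\epsilon^4=\epsilon$ in total.

Let $z_P$ be the projection of $z$ onto the span of a piece $P$. The contribution of $P$ to $h$ lies between $0$ and $\min\{\tau\dim P,\|z_P\|^2\}$. The conditional variance of $M_l$ is therefore at most $\tau\sum_P\dim P\,\|z_P\|^2$.

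A union of two matchings has maximum degree at most two. After the deletions, the piece containing a given vertex thus has expected size at most $2\epsilon^{-4}$. Small blocks have dimension below $8k\le2\epsilon^{-4}$. Consequently $\mathbb E M_l^2\le2\epsilon^{-4}/s$. The $M_l$ are martingale differences, so their weighted sum has variance at most $2L\epsilon^{-4}/s\le2\epsilon^3$.

In an open block, $h_B$ has the law of $\sum_i\min\{r^2\omega_i^2,\tau\}$, with $\omega$ uniform on the sphere. The squared gradient of this function is at most $4mr^2\tau$. By Theorem 5 in Appendix C, its variance is at most $8r^2/s$. The open blocks therefore add at most $8/s$ to the variance. By (5), they add $O(\epsilon)$ to the mean.

For each $\tau$, the centered terms now have total variance $O(\epsilon^3)$. There are $1/\epsilon$ thresholds, so the expected maximum of these terms is $O(\sqrt{\epsilon^{-1}\epsilon^3})=O(\epsilon)$. ■

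The next lemma identifies the only obstruction to splitting a block. It is the reason for paired blocks.

*Lemma 3:* Let $G$ be a graph with $m\ge8$ vertices, at most $(m-1)(m+2)/4$ edges, and Laplacian $\Lambda$. Let $Q$ be an orthogonal projector on $\mathbf 1^\perp\subset\mathbb R^m$, and suppose that $G$ has an edge or $Q\neq0$. Suppose that, on $\mathbf 1^\perp$,
$$\|Q+\Lambda/2-cI\|\le\sigma\le1/20$$
for some real $c$. Then $G$ is a matching, and $\|Q-(I-\Lambda/2)\|\le2\sigma$ on $\mathbf 1^\perp$.

*Proof:* The eigenvalues of $\Lambda$ on $\mathbf 1^\perp$ lie in an interval of length $2+4\sigma$. Their variance is therefore less than $3/2$.

Let $d_i$ be the degrees. The mean of these eigenvalues is $\mu=\sum_id_i/(m-1)$, and $\mu\le(m+2)/2\le m-2$. Since $\operatorname{tr}\Lambda^2=\sum_i(d_i^2+d_i)$, the Cauchy–Schwarz inequality shows that the variance is at least $\mu(1-\mu/m)$. This quantity is at least $3/2$ when $2\le\mu\le m-2$. Hence $\mu<2$.

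It follows that $G$ has fewer than $m-1$ edges, so it is disconnected. Thus $\Lambda$ has a unit null vector $x\in\mathbf 1^\perp$, and all its eigenvalues are below $3$. Two edges with a common vertex would force an eigenvalue of at least $3$. Therefore $G$ is a matching, and $\Lambda/2$ is a projector.

Finally, $\|Qx-cx\|\le\sigma$ shows that $c$ is within $\sigma$ of $0$ or $1$. In the first case, $\|Q+\Lambda/2\|<1$ and both projectors vanish, which is excluded. The second case gives the claim. ■

*Proposition 1:* Let $V$ be an open block with orthonormal basis $e_1,\dots,e_m$. Suppose that $\|f_V\|\ge\theta$ and $\|f_V-f\|\le2N^{-7}$, where the polynomial $f$ is invariant under sign changes in this basis. Except with probability $2n^{-3}$, the splitting routine does one of the following.

(a) It splits $V$ into two subspaces whose projectors are within $n^{O(1)}N^{-6}$ of projectors onto spans of subsets of the $e_i$.

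(b) It makes $V$ paired, and some admissible basis is within $1/n$ of $e_1,\dots,e_m$ in operator norm, up to order and signs.

*Proof:* We work in the basis $e_i$, and write $\approx$ for equality up to $n^{O(1)}N^{-6}$. For $i<j$, put
$$E_{ij}=(e_ie_j^T+e_je_i^T)/\sqrt2,\qquad A_{ij}=(e_ie_j^T-e_je_i^T)/\sqrt2 .$$

*Step S1.* The polynomial $f_V$ is even and has mean zero. The selected component therefore has even degree $d$ with $2\le d\le2k$, and norm at least $\theta/\sqrt k$. Let $F$ be the normalized tensor of the degree $d$ component of $f$, and define $\mathcal N$ from $F$ as in S1. For harmonics of a fixed degree, the $L^2$ norm is proportional to the Frobenius norm of the tensor. Hence $F\approx\hat F$ in Frobenius norm, and $\mathcal N\approx\hat{\mathcal N}$.

Harmonic projection commutes with orthogonal maps, so $F$ is sign invariant. In each nonzero entry of $F$, every index thus occurs an even number of times. In particular, the first index equals one of the other $d-1$. By the symmetry of $F$,
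$$\sum_i\|F(e_ie_i^T,\cdot)\|_F^2\ge\frac1{d-1}.$$
Since $F(I,\cdot)=0$, the left side is the trace of $\mathcal N$ on the $(m-1)$-dimensional space of traceless diagonal matrices. On all traceless symmetric matrices, a space of dimension $D=(m-1)(m+2)/2$, the trace of $\mathcal N$ is $1$.

As $m\ge4d$, the largest eigenvalue of $\mathcal N$ is at least $1/((d-1)(m-1))\ge2/D$. The smallest is at most $1/D$. By Theorem 3 in Appendix C, $\hat\Pi\approx\Pi$ for a spectral projector $\Pi$ of $\mathcal N$ with $1\le\operatorname{rank}\Pi\le D/2$.

The projector $\Pi$ commutes with conjugation by sign matrices. This action is trivial on diagonal matrices, and has distinct nontrivial characters on the lines $\mathbb RE_{ij}$. Hence $\Pi$ acts on the vector of diagonal entries by a projector $Q$ with $Q\mathbf 1=0$. Off the diagonal, it projects onto the span of the $E_{ij}$ indexed by the edges of a graph $G$.

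Let $\Lambda$ be the Laplacian of $G$, and let $M=Q+\Lambda/2$. We identify graphs with their adjacency matrices. We have $E_{ij}^2=(e_ie_i^T+e_je_j^T)/2$ and, for $i\ne j$,
$$\Phi_\Pi(e_ie_j^T)=Q_{ij}\,e_ie_j^T+\tfrac12G_{ij}\,e_je_i^T .$$
These identities give
$$\Phi_\Pi(I)=\operatorname{diag}(M_{11},\dots,M_{mm}),\qquad\Phi_\Pi(A_{ij})=M_{ij}A_{ij}.\tag{6}$$
By linearity, $\Phi_{\hat\Pi}\approx\Phi_\Pi$.

*Step S2.* The matrix that is cut has spread at least $\xi$, and by (6) it is $\approx$ a diagonal matrix. Theorem 3 gives (a).

*Step S3.* By (6) and Theorem 3, $\hat\Pi_1\approx\Pi_1$, where $\Pi_1$ projects onto the span of the $A_{ij}$ indexed by the edges of a graph $H$. This graph is neither empty nor complete. The map $\Psi=2\Phi_{\Pi_1}$ satisfies
$$\Psi(E_{ij})=-H_{ij}E_{ij},\qquad\Psi(\operatorname{diag}x)=\operatorname{diag}(Hx).$$
Therefore $K=\Psi^2+\Psi$ annihilates every $E_{ij}$, and its range consists of diagonal matrices. On diagonals, it acts by $H^2+H$. Moreover,
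$$(e_i-e_j)^T(H^2+H)(e_i-e_j)=\sum_{l\ne i,j}(H_{li}-H_{lj})^2 .\tag{7}$$

If (7) vanished for all pairs, each vertex would be adjacent to all others or to none. Then $H$ would be empty or complete. So (7) is at least $1$ for some pair, and $\langle X_0,KX_0\rangle\ge1/2$ for some traceless unit $X_0$.

Since $\hat K\approx K$, the matrix $X$ chosen by the routine satisfies $\langle X,\hat KX\rangle\ge1/3$. As $X$ is traceless, $\hat KX$ has spread at least $1/(3\sqrt m)$. Also, $\hat KX\approx KX$, which is diagonal. Theorem 3 again gives (a).

*Step S4.* Both spread tests have failed. By (6), the diagonal entries of $M$ are within $\xi$ of one constant, and its off-diagonal entries are within $\xi$ of another. Thus $\|M-cI\|\le m\xi$ on $\mathbf 1^\perp$ for some $c$. By Lemma 3, $G$ is a matching and $\|Q-(I-\Lambda/2)\|\le2m\xi$ on $\mathbf 1^\perp$.

Form a basis $e'$ by replacing $e_i,e_j$ with $(e_i\pm e_j)/\sqrt2$ for each edge of $G$. The traceless matrices that are diagonal in $e'$ are spanned by two families: the $E_{ij}$ for edges $ij$, and the traceless diagonal matrices that are constant on each edge. The projector onto the second family is $I-\Lambda/2$. Hence the projector $\Pi'$ onto their joint span satisfies $\|\hat\Pi-\Pi'\|\le3n^{-11}$.

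The matrix $\Pi'Z$ is diagonal in $e'$, and the difference of any two of its diagonal entries is a centered Gaussian of variance $2$. Except with probability $2n^{-3}$, all these differences exceed $n^{-5}$ in magnitude, and $\|Z\|_F\le n^3$. On this event, $\|\hat\Pi Z-\Pi'Z\|\le3n^{-8}$. By Theorem 3, each reference vector is within $O(n^{-3})$ of the corresponding vector of $e'$, up to sign. Rotating the matched pairs back gives (b). ■

Each split amplifies errors by a polynomial factor, and there may be $n-1$ splits. We next show why these factors do not multiply.

Define the *misalignment* $\eta$ of a decomposition as the minimum of $\|R-I\|_F$ over orthogonal matrices $R$ for which every $Rw_i^*$ lies in a block. A *block flip* is a linear map that equals $I$ or $-I$ on each block.

*Lemma 4:* Let $\|y\|\le1$, let $W_*y$ be sign-symmetric, and let $z=(1-\epsilon)y+\epsilon\nu$ as in Step 3. Let $R$ attain the misalignment $\eta\le1/2$. If $\psi$ is bounded, measurable, and invariant under block flips, then
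$$|\mathbb E\psi(z)-\mathbb E\psi(Rz)|\le O(n^2\epsilon^{-2}\eta^2)\sup|\psi| .$$

*Proof:* The density $\kappa$ of $\nu$ is $C^2$. Its first two derivatives are bounded in norm by $30\kappa(x)(1-\|x\|^2)^{-2}$. Since $1-\|\nu\|^2$ has the $\mathrm{Beta}(4,n/2)$ law, this bound has integral $O(n^2)$. The density $\pi$ of $Rz$ is therefore $C^2$, is supported in the unit ball, and satisfies
$$\int\big(\|\nabla\pi\|+\|\nabla^2\pi\|\big)=O(n^2\epsilon^{-2}).\tag{8}$$
Each block is spanned by some of the vectors $Rw_i^*$, so $\pi$ is invariant under block flips.

For skew-symmetric $S$, put
$$J(S)=\int\psi(x)\,\pi(e^Sx)\,dx .$$
Write $R=e^{S_0}$ with $\|S_0\|_F\le2\eta$. Then $J(S_0)=\mathbb E\psi(z)$ and $J(0)=\mathbb E\psi(Rz)$.

For every block flip $\Delta$, a change of variables gives $J(\Delta S\Delta)=J(S)$. Averaging over $\Delta$ shows that the derivative of $J$ at $0$ depends only on the block diagonal part of the direction.

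The matrix $R$ maximizes the trace among the feasible matrices. It remains feasible after multiplication on the left by an orthogonal map that preserves each block. Its diagonal blocks are therefore symmetric. Since $R-R^T=2S_0+O(\eta^3)$, the block diagonal part of $S_0$ is $O(\eta^3)$.

Now apply Taylor's formula to $u\mapsto J(uS_0)$. By (8), both the linear term and the remainder are at most $O(n^2\epsilon^{-2}\eta^2)\sup|\psi|$. ■

*Proposition 2:* With probability at least $1-\epsilon$, the following holds in every phase of an epoch. There is an orthonormal $W^\circ$ whose rows consist of a selection and a basis of each open block, and which satisfies $\|W^\circ-W_*\|=O(\epsilon)$ up to the order and signs of its rows.

*Proof:* We show by induction that, outside the failure events counted below, $\eta\le jN^{-5}/n$ after $j$ splits. Initially, $\eta=0$.

Condition on the start of a phase with $\eta\le N^{-5}$. Let $R$ attain $\eta$, and fix an open block $V$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the selections drawn at time $t$. By A3, $W_*y_t$ is sign-symmetric given $\mathcal G_t$.

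The polynomials
$$\phi_V(\cdot\,;\tau_t,z_t)-\mathbb E[\phi_V(\cdot\,;\tau_t,z_t)\mid\mathcal G_t]$$
are martingale differences of norm at most $4N^2$. By Doob's inequality, all their partial sums in the phase have norm at most $N^{-7}T$, except with probability $16N^{18}/T\le16/N$.

By (1), the function $\tau_t(z)$ is invariant under block flips. It is also invariant under every orthogonal map that acts only on $V$. Since $\phi_V$ is even in the projection of $z$ onto $V$, Lemma 4 applies to $\psi(z)=\phi_V(w;\tau_t(z),z)$ for each $w$. The conditional expectation above is thus within $N^3\eta^2\le N^{-7}$, uniformly in $w$, of
$$\mathbb E[\phi_V(w;\tau_t(Rz_t),Rz_t)\mid\mathcal G_t].\tag{9}$$

Let $\Delta$ change the signs of some of the vectors $Rw_i^*\in V$, and fix the other vectors $Rw_i^*$. This map preserves both the conditional law of $Rz_t$ and the function $\tau_t$. Also, $\phi_V(\Delta w;\tau,\Delta z)=\phi_V(w;\tau,z)$. Hence (9) is invariant under $\Delta$.

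It follows that, throughout the phase, $f_V$ is within $2N^{-7}$ of a polynomial that is sign invariant in the basis $\{Rw_i^*\}\cap V$. Proposition 1 therefore applies when the phase ends in Step 5.

In case (a), the last statement of Theorem 3 gives an orthogonal map of $V$ that carries the coordinate subspaces onto the new blocks. Composing it with $R$ increases $\|R-I\|_F$ by at most $n^{O(1)}N^{-6}\le N^{-5}/n$. In case (b), $\eta$ does not change. This completes the induction.

There are at most $2n$ phases, with at most $n$ blocks in each. The total failure probability is at most $32n^2/N+4n^{-2}\le\epsilon$.

It remains to construct $W^\circ$. Each $w_i^*$ is within $N^{-5}$ of exactly one block, so the rows assigned to a closed block stay the same from phase to phase. In open blocks, take the vectors $Rw_i^*$. In small blocks, take the admissible basis nearest to these vectors. In paired blocks, take the basis from Proposition 1(b). Within each block, the chosen basis is $O(\epsilon)$ from the $Rw_i^*$ in operator norm. The blocks are orthogonal and $\|R-I\|\le N^{-5}$, so the claim follows. ■

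*Proposition 3:* Conditionally on the past before any epoch, the expected total regret in that epoch is at most $O(\epsilon T)$.

*Proof:* Define $\tilde h_t$ as in (1), with the average over $l$ replaced by its expectation over Step 1. The selections are conditionally independent of one another and of $z_t$, and $0\le h_{B_l}\le1$. Hence
$$\mathbb E\max_{\tau\in\mathcal T}|\bar h_t(\tau,z_t)-\tilde h_t(\tau,z_t)|\le\sqrt{|\mathcal T|/L}=\epsilon .$$
The random numbers in Step 2 are also independent of $z_t$, and $\|z_t-y_t\|\le2\epsilon$. Lemmas 1 and 2 therefore give
$$\mathbb E\,\ell(\hat W_t,y_t)\le\mathbb E[\tilde h_t(\tau_t,z_t)-s\tau_t]+O(\epsilon).\tag{10}$$

Consider one phase on the event of Proposition 2. All sums below run over this phase, and we compare $\tilde h_t$ with $h_{W^\circ}$.

For the closed blocks, apply Theorem 4 in Appendix C to the realized costs. Their total contribution to $\sum_t\tilde h_t(\tau_t,z_t)$ exceeds that of the selection in $W^\circ$ by at most $(|\mathcal A|+2n)\sqrt T\le\epsilon T/n$.

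For an open block $V$, the stopping rule gives $\|f_V\|\le\theta+2N^2/T\le2\theta$ at the end of the phase. By Theorem 5, $\sup|f_V|\le2N\theta=2\epsilon/n^2$. Summing (4), we obtain for every orthonormal basis $B$ of $V$
$$\sum_t\bar q_V(\tau_t,z_t)\le\sum_th_B(\tau_t,z_t)+2\epsilon T/n^2 .$$

Adding the contributions of all blocks and using Lemma 1 yields
$$\begin{aligned}\sum_t\{\tilde h_t(\tau_t,z_t)-s\tau_t\}&\le\sum_t\{h_{W^\circ}(\tau_t,z_t)-s\tau_t\}+3\epsilon T/n\\&\le\sum_t\{\ell(W_*,y_t)+O(\epsilon)\}+3\epsilon T/n .\end{aligned}$$
Sum this bound over the at most $2n$ phases.

The complement of the event in Proposition 2 has probability at most $\epsilon$. Since $\bar q_V\le r^2$, we always have $\tilde h_t\le1$, so this complement contributes at most $\epsilon T$. Combining these bounds with (10) proves the claim. ■

*Proof of Theorem 1:* Each $f_V$ has $n^{O(k)}$ coefficients, and its norm and harmonic components are computed by linear algebra. The nets and the polynomials $p_\rho$ form finite tables that depend only on $\epsilon$. The remaining work consists of sampling, matchings, and eigendecompositions of polynomial size. This proves (i).

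Proposition 3 gives (ii). The average regrets of the successive epochs lie in $[-1,1]$ and have conditional means at most $O(\epsilon)$. When $t\ge T/\epsilon$, the last incomplete epoch contributes at most $\epsilon$ to $\mathcal R_t$. The Azuma–Hoeffding inequality gives (iii), and the Borel–Cantelli lemma gives (iv). ■

*Proof of Corollary 1:* The signal $y_t$ is independent of $\hat W_t$. Hence $\mathbb E\,\mathcal E(\hat W)-\mathcal E(W_*)=\mathbb E\,\mathcal R_T$. Now apply (2). ■

Corollary 2 and Theorem 2 are proved in Appendices B and D.

## V. Conclusions

We showed that random coefficient signs alone permit efficient online learning of a sparsifying transform. For bounded signals, fixed $\epsilon$, and $s\ge\epsilon^{-10}$, a polynomial-time learner matches the error of the underlying orthonormal transform to within $O(\epsilon)$, even against adaptively chosen supports and magnitudes. For i.i.d. signals that are $s$-sparse in that transform, this gives near-global minimization of the expected cost of [1]. Theorem 2 gives evidence against a fully polynomial scheme. It leaves open a complexity of the form $C_\epsilon n^{O(1)}$.

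## Appendix A: Polynomial Minorants

*Lemma 5:* There is a finite family of even polynomials of degree at most $2k$, depending only on $\epsilon$, that contains for each $\rho\ge0$ a member $p_\rho$ with the following properties.

(a) $p_\rho(x)\le\min\{x^2,\rho\}$ for all real $x$.

(b) If $\omega$ is uniform on the unit sphere of $\mathbb R^m$ and $X=\sqrt m\,\omega_1$, then $\mathbb E[\min\{X^2,\rho\}-p_\rho(X)]=O(\epsilon)$.

(c) $|p_\rho(x)|\le N^2$ for $|x|\le\sqrt n$.

*Proof:* Round $\min\{\rho,1/\epsilon\}$ down to a multiple $\rho'$ of $\epsilon$, and put $\chi(x)=\min\{x^2,\rho'\}$. Then
$$0\le\min\{x^2,\rho\}-\chi(x)\le\epsilon+\epsilon x^4 .$$
The function $\chi$ is bounded by $1/\epsilon$ and has Lipschitz constant at most $2\epsilon^{-1/2}$.

Let $\Omega=\epsilon^{-3/2}$. Convolve $\chi$ with the probability density proportional to $(\sin(\Omega x/4)/x)^4$, and call the result $\chi_1$. This density has first absolute moment $O(1/\Omega)$ and Fourier support in $[-\Omega,\Omega]$. Thus $|\chi_1-\chi|\le c\epsilon$ for an absolute constant $c$. Bernstein's inequality for bounded band-limited functions gives $|\chi_1^{(j)}|\le\Omega^j/\epsilon$.

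Let $P$ be the Taylor polynomial of $\chi_1$ at zero of order $2k-1$. It is even. Set
$$p_\rho(x)=P(x)-c\epsilon-\frac{(\Omega x)^{2k}}{\epsilon\,(2k)!}.$$
Taylor's theorem gives
$$0\le\chi(x)-p_\rho(x)\le2c\epsilon+\frac{2(\Omega x)^{2k}}{\epsilon\,(2k)!},$$
which proves (a).

The even moments of $X$ are at most those of a standard Gaussian. So $\mathbb EX^4\le3$, and the last term above has mean at most
$$\frac{2(\Omega^2/2)^k}{\epsilon\,k!}\le\frac2\epsilon\Big(\frac e6\Big)^k=O(\epsilon).$$
This proves (b). For $|x|\le\sqrt n$, the derivative bounds give $|p_\rho(x)|\le c\epsilon+\epsilon^{-1}e^\Omega n^k\le N^2$, which is (c). ■

## Appendix B: Invertible Transforms

*Proof of Corollary 2:* Sign symmetry gives $W_*\Gamma W_*^T=I/n$, so $U=\sqrt n\,W_*\Gamma^{1/2}$ is orthonormal. Let $A=\Gamma^{-1/2}$, and let $\hat A$ be its estimate from an initial sample covariance.

For each later signal, set $x=\hat Ay$. With probability $\min\{1,\gamma\|x\|^2\}$, pass $x/\|x\|$ to the algorithm, and otherwise discard the signal. After one epoch, choose a uniformly random iterate $\hat U$ and output $\hat W=\hat U\hat A/\sqrt n$.

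Suppose first that $\hat A=A$. Then $\gamma\|x\|^2\le1$, and the acceptance rate is $\gamma n$. The accepted signals satisfy A3 with the transform $U$, because $\|x\|$ is unchanged by sign changes of $Ux$. Since $\ell$ is homogeneous of degree two, the expected error of any orthonormal $U'$ on an accepted signal is $\mathcal E(U'A/\sqrt n)$. Theorem 1 therefore gives
$$\mathbb E\,\mathcal E(\hat UA/\sqrt n)\le\mathcal E(W_*)+C\epsilon .\tag{11}$$

Now suppose that $\|\hat A-A\|\le\zeta$. The iterates depend on the signals only through the smoothed vectors $z_t$. Given $x$, consider the density of $z_t$ multiplied by the acceptance probability. By (8) and the bound $\min\{1,\gamma\|x\|^2\}\le\|x\|$, this is an $n^{O(1)}$-Lipschitz function of $x$ with values in $L^1$. Replacing $A$ with $\hat A$ thus changes the law of each $z_t$ by at most $n^{O(1)}\zeta/\gamma$ in total variation.

Take $\zeta$ to be a sufficiently large fixed power of $\gamma/T$. The law of $\hat U$ then changes by at most $\epsilon$. Since $\mathcal E(U'A/\sqrt n)\le1$ for every orthonormal $U'$, inequality (11) persists with an extra $\epsilon$. The same choice gives $|\mathcal E(\hat W)-\mathcal E(\hat UA/\sqrt n)|\le\epsilon$ and $\|n\hat W\Gamma\hat W^T-I\|\le\epsilon$.

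By Chebyshev's inequality, a number of initial signals polynomial in $T/\gamma$ ensures $\|\hat A-A\|\le\zeta$ with probability at least $1-\epsilon$. To bound the running time when this estimate fails, we stop and output an arbitrary matrix if the epoch is incomplete after $2T/(\gamma\epsilon)$ signals. When the estimate succeeds, this happens with probability at most $\epsilon$ by Markov's inequality. Taking the arbitrary output to be $\hat A/\sqrt n$ preserves both conclusions. ■

## Appendix C: Useful Theorems

The first statement collects standard consequences of Weyl's inequality and of the results of Davis and Kahan [24].

*Theorem 3:* Let $S$ and $\hat S$ be self-adjoint, with $\|S-\hat S\|\le\delta$. Suppose that a group of consecutive eigenvalues of either operator is separated from its other eigenvalues by a gap $\sigma\ge4\delta$, with $\sigma>0$. Then the eigenvalues with the same indices define spectral projectors of both operators, and these projectors differ by $O(\delta/\sigma)$.

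Moreover, if two orthogonal projectors differ by $\delta'<1$, an orthogonal map within $\sqrt2\,\delta'$ of the identity carries the range of one onto that of the other.

In our applications to cuts, the gap is at least the spread divided by the dimension, and the dimension is at most $n^2$.

The next result is Theorem 1.1(a) of [19], in the form that we use.

*Theorem 4:* Let the decisions form a subset of $\{0,1\}^{\mathcal A}$ of $\ell_1$ diameter at most $2n$. Consider any sequence of at most $T$ cost vectors in $[0,1]^{\mathcal A}$, under each of which every decision costs at most $1$. At each time, choose a decision minimizing the sum of the past costs plus a uniform random vector in $[0,\sqrt T]^{\mathcal A}$. The sum of the expected costs exceeds the cost of the best fixed decision by at most $(|\mathcal A|+2n)\sqrt T$.

Each expectation here is over the current perturbation only. The inequality holds for every cost sequence, so it also holds pathwise for adaptively generated costs.

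Finally, we use two standard facts about the sphere.

*Theorem 5:* On the unit sphere of $\mathbb R^m$ with $m\ge2$, every Lipschitz function satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2/(m-1)$. Every even polynomial of degree at most $2k$ satisfies $\sup|f|\le m^k\|f\|$.

The second fact holds because these polynomials form a rotation invariant space of dimension at most $m^{2k}$, whose reproducing kernel equals that dimension on the diagonal.

## Appendix D: On the Dependence on the Accuracy

In homogeneous continuous learning with errors [22], we receive independent samples in $\mathbb R^m$. We must decide whether their density is $e^{-\pi\|x\|^2}$, or is proportional to
$$e^{-\pi\|x\|^2}\sum_{j\in\mathbb Z}\exp\big(-\pi(j-\alpha\langle w,x\rangle)^2/\beta^2\big)\tag{12}$$
for a hidden, uniformly random unit vector $w$. We take $\alpha=2\sqrt m$ and $\beta=m^{-2}$, which lie in the range covered by the lattice reduction of [22].

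*Proof of Theorem 2:* Form each signal by concatenating $K=m^{50}$ samples and normalizing to unit length. Set
$$n=Km,\qquad n-s=\lfloor K/(8\sqrt m)\rfloor,\qquad\epsilon=m^{-5}.$$
Then $s\ge\epsilon^{-10}$, and $p\triangleq(n-s)/n=\Theta(m^{-3/2})$.

In the Gaussian case, $\hat W_ty_t$ is uniform on the sphere, whatever the algorithm does. Each squared coordinate is below $\tau$ with probability at most $\sqrt{n\tau}$. Applying (3) with $n\tau=p^2/4$ gives
$$\mathbb E\,\ell(\hat W_t,y_t)\ge n\tau\,(p-\sqrt{n\tau})=p^3/8=\Omega(m^{-9/2}).$$

In the case (12), condition on $w$. Assumption A3 holds for a block diagonal $W_*$ whose blocks each have $w^T$ as a row. Completing the square in (12) shows that $\langle w,x\rangle$ is a Gaussian mixture. Its component $j=0$ has mean zero, variance at most $m^{-5}$, and weight at least $1/(4\sqrt m)$.

Except with probability $e^{-\Omega(K/\sqrt m)}$, at least $n-s$ of the $K$ samples come from this component, and the concatenated vector has squared norm $\Omega(n)$. Discarding $n-s$ of these coefficients shows that $\mathcal E(W_*)=O(pm^{-5})$. The assumed algorithm therefore has expected average error $O(m^{-5})$ over its polynomial horizon.

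The two expected errors differ by $\Omega(m^{-9/2})$. Polynomially many independent runs distinguish the two cases. ■
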